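\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\ff}{\mathbf f}
\newcommand{\bP}{\mathbf P}
\newcommand{\bZ}{\mathbf Z}

\begin{document}
\title{Sharp worst-case errors of proper orthogonal decomposition\\
with equidistant solution and time derivative snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time derivatives are often added to the snapshots of a proper orthogonal
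decomposition (POD) to make the reduced model more accurate. We show that, at a
given reduced dimension, they can lower its worst-case order of accuracy. We
consider Lipschitz systems of ODEs of arbitrary size whose solution has a bounded
$k$-th derivative, $k\ge2$, and is sampled at $m$ equidistant times. We determine
the worst-case error of the $l$-dimensional model, in the maximum norm in time,
for all $m,l\ge 2k$ and every weight of the derivative snapshots, up to factors
depending only on $k$ and the Lipschitz constant. Solution snapshots alone give
the optimal rate $\min\{l,m\}^{-k}$. With derivative snapshots of unit weight the
rate is $l^{-k+1/2}$ for dense sampling and $l^{-k+2/3}$ for $m=l$. The lower
bounds are attained by autonomous systems in which at most one mode is neglected.
\end{abstract}

\section{Introduction}

A reduced order model (ROM) replaces a large system of differential equations by
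its projection on a small subspace. In proper orthogonal decomposition (POD), this
reduced basis space (RBS) is spanned by the $l$ leading left singular vectors of a
matrix of snapshots collected at $m$ times. The right-hand side of the system
supplies the time derivatives at these times almost for free, so one has to decide
whether to put them in the matrix. The cost of running the ROM is governed by $l$,
and it is natural to make this decision at a given $l$.

Kostova, Oxberry, Chand and Arrighi \cite{koca} compared Method 1, which uses
solution snapshots, with Method 2, which uses solution and derivative snapshots.
On the time interval $[0,1]$, with snapshot spacing $\Delta$ and Lipschitz constant
$\Lambda$, their error bounds have the form
\begin{equation}\label{old}
\|\be^Y(t)\|_2\le Ce^{\Lambda}\bigl(\sigma^Y_{l+1}+\Psi\Delta^2\bigr),\qquad
\|\be^Z(t)\|_2\le Ce^{\Lambda}\bigl(\sigma^Z_{l+1}+\Phi\Delta^4\bigr).
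\end{equation}
Here $\Psi$ and $\Phi$ bound the second and fourth derivatives of the solution,
and $\sigma^Y_{l+1}$, $\sigma^Z_{l+1}$ are the first neglected singular values of
the two methods. The authors argued that Method 2 may be the more accurate one even
when both models have dimension $l=m$. They also observed orders above 2 and 4
in their experiments, and they raised the question of how derivative snapshots
change the singular values.

Related work has mostly concerned difference quotients (DQs), introduced as
snapshots by Kunisch and Volkwein \cite{kv} and examined by Iliescu and Wang
\cite{iw}. Koc et al.\ \cite{koc} proved that with DQs the pointwise error is
controlled by the normalized tail of the singular values, and showed by
counterexamples that this fails without DQs. Garc\'ia-Archilla, John and Novo
\cite{gjn} obtained bounds at all times, for DQs and for derivatives, using
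interpolation of high order between the snapshots. For solution snapshots alone,
Garc\'ia-Archilla and Novo \cite{gn} bounded the pointwise projection error by the
power $1-1/(2k)$ of the root mean square error, assuming a square integrable $k$-th
derivative. In terms of $l$ this gives $O(l^{-k+1/2})$. Takhanov \cite{tak} proved
bounds of a similar kind for Mercer expansions. Each of these results measures a
method against the singular values of its own snapshot matrix. They therefore do
not say which method has the smaller error at a given $l$.

In this paper we answer that question in the worst case over Lipschitz systems
whose solution has a bounded $k$-th derivative, with equidistant snapshots.
Theorem \ref{main} gives matching upper and lower bounds for all $m,l\ge2k$ and all
weights of the derivative snapshots. Proposition \ref{others} treats two related
snapshot sets. For unit weight the resulting rates include the following.
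\begin{center}
\begin{tabular}{lcc}
\hline
Snapshots & $m/2\le l\le m-2$ & $m\to\infty$\\ \hline
solution (Method 1) & $l^{-k}$ & $l^{-k}$\\
solution and DQs & $l^{-k+1/2}$ & $l^{-k+1/2}$\\
solution and derivatives (Method 2) & $l^{-k+2/3}$ & $l^{-k+1/2}$\\
initial value and derivatives & $l^{-k+1}$ & $l^{-k+1/2}$\\ \hline
\end{tabular}
\end{center}
In the setting of \cite{koca}, with $l=m$ and a bounded fourth derivative, the
worst-case order in $\Delta$ is exactly $4$ for Method 1 and exactly $10/3$ for
Method 2. At fixed $l$, the worst-case error of Method 2 is not monotone in the
number of snapshots.

The loss has a simple cause. Small rapid oscillations have comparatively large
derivative snapshots and can fill the reduced basis. A component of much larger
amplitude is then neglected, especially if it is flat at the snapshot times and
moves only between them. Two sharp estimates make this precise. The first is the
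best possible replacement of the sums in \eqref{old} by a function of
$\sigma_{l+1}$ and $\Delta$. The second gives the largest possible size of
$\sigma_{l+1}$, up to an additive term of order $\Delta^k$. Following \cite{koca} in
working with the first neglected singular value, and not with the tail, is what
allows the two estimates to be combined without loss.

Section 2 fixes the notation. Section 3 contains the derivations, each followed by
the statement it proves. Section 4 gives two explicit linear examples, and
Section 5 discusses the scope of the results.

\section{Notations and relevant background}

We consider a solution $\by(t)\in\R^n$ of
\begin{equation}\label{sys}
\dot\bx=\ff(\bx,t),\qquad t\in[0,1].
\end{equation}
An integer $k\ge2$ and a number $\Lambda>0$ are fixed, while $n$ is arbitrary.

\begin{assumption}\label{ass}
The function $\ff$ is continuous and is Lipschitz in $\bx$ with constant $\Lambda$
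in the 2-norm. The solution is of class $C^k$, and $\|\by^{(k)}(t)\|_2\le1$ on
$[0,1]$.
\end{assumption}

Other intervals and derivative bounds reduce to these by scaling. The two bounds in
\eqref{old} correspond to $k=2$ and $k=4$. The letters $c$ and $C$ denote positive
constants that depend only on $k$ and may change from line to line, and
$A\asymp B$ means $cB\le A\le CB$. We assume $m\ge2k$ and $l\ge2k$ throughout.

\subsection{The snapshot matrices}

Let $\Delta=1/(m-1)$ and $t_i=(i-1)\Delta$. For a weight $\tau\ge0$ put
\[
\bZ_\tau=\bigl[\by(t_1),\dots,\by(t_m),\ \tau\dot\by(t_1),\dots,\tau\dot\by(t_m)\bigr].
\]
Method 1 is the case $\tau=0$ and Method 2 is the case $\tau=1$. Method 2 on an
interval $[0,T]$ becomes $\tau=1/T$ after scaling.

Singular values are listed in decreasing order and continued by zeros. The RBS is
spanned by the first $l$ left singular vectors, with ties resolved in any way. If
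the rank is less than $l$, the RBS is the span of the snapshots. Let $\bP$ be the
orthogonal projection on the RBS and $\bP^\perp=\mathbf I-\bP$. The ROM solution
and its error are defined by
\[
\dot\bz=\bP\ff(\bz,t),\qquad \bz(0)=\bP\by(0),\qquad \be=\by-\bz .
\]
The \emph{worst-case error} $E(m,l,\tau)$ is the supremum of
$\max_t\|\be(t)\|_2$ over all $n$, $\ff$ and $\by$ satisfying Assumption \ref{ass}.

\subsection{Projection estimates}

As in \cite{koca}, we have
$\be(t)=\bP^\perp\by(t)+\int_0^t\bP[\ff(\by,s)-\ff(\bz,s)]\,ds$. The two terms are
orthogonal. Together with Gronwall's inequality, this gives
\begin{equation}\label{gron}
\max_t\|\bP^\perp\by(t)\|_2\le\max_t\|\be(t)\|_2
\le e^{\Lambda}\max_t\|\bP^\perp\by(t)\|_2 .
\end{equation}

To estimate the projection error we use \emph{grid units}: we replace $\by(t)$ by
$\Delta^{-k}\by((t-1)\Delta)$, $t\in[1,m]$. The snapshot times become the
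\emph{nodes} $1,\dots,m$, and errors and singular values are divided by $\Delta^k$.
The solution now belongs to the class $\W$ of $C^k$ functions on $[1,m]$, with
values in any $\R^n$, such that $\|\by^{(k)}(t)\|_2\le1$. For a scalar function $b$
define the row vector
\begin{equation}\label{L}
Lb=\bigl(b(1),\dots,b(m),\ \gamma b'(1),\dots,\gamma b'(m)\bigr),
\qquad \gamma=\tau(m-1).
\end{equation}
The snapshot matrix is $L\by$, where $L$ acts on each component.

If $\bu$ is a unit vector orthogonal to the RBS, then $b=\bu^T\by$ lies in $\W$ and
$\|Lb\|_2=\|\bu^TL\by\|_2\le\sigma_{l+1}(L\by)$. Taking the supremum over $\bu$, we get
\begin{equation}\label{dual}
\max_t\|\bP^\perp\by(t)\|_2\le
\sup\bigl\{\|b\|_\infty:\ b\in\W\text{ scalar},\ \|Lb\|_2\le\sigma_{l+1}(L\by)\bigr\}.
\end{equation}
Only the linearity of $L$ was used. Suprema of this type are familiar from optimal
recovery with inaccurate data \cite{mr}.

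We also use a consequence of the Eckart--Young theorem. If $\mathbf B$ has rank at
most $p$, then
\begin{equation}\label{ey}
(j-p)\,\sigma_j(\mathbf A)^2\le\sum_{i>p}\sigma_i(\mathbf A)^2
\le\|\mathbf A-\mathbf B\|_F^2,\qquad j>p .
\end{equation}

\subsection{Test functions}

A \emph{test function} is a $C^\infty$ function on $\R$ with bounded derivatives
whose restriction to $[1,m]$ lies in $\W$. We build test functions from three fixed
$C^\infty$ functions:
\begin{itemize}
\item $\phi$ is supported in $(-\frac12,\frac12)$, with $0\le\phi\le1$ and $\phi(0)=1$;
\item $\eta$ is supported in $(0,1)$, with $\eta(x)=x$ on $[\frac14,\frac34]$;
\item $\chi$ is nondecreasing, equal to $0$ for $x\le\frac14$ and to $1$ for $x\ge\frac34$.
\end{itemize}
The \emph{staircase} of a sequence $a=(a_1,\dots,a_m)$ is
\[
S_a(t)=a_1+\sum_{i=1}^{m-1}(a_{i+1}-a_i)\chi(t-i).
\]
It satisfies $S_a(i)=a_i$ and $S_a'(i)=0$ at every node. If $|a_{i+1}-a_i|\le1$ for
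all $i$, then $|S_a^{(k)}|\le C$, so that $cS_a$ is a test function. A \emph{block}
is a set of consecutive nodes.

\section{Sharp error bounds for the two ROM methods}

\subsection{Derivation of a lower bound in the general case}

We first show how to attain \eqref{dual}. In this subsection $L$ is any linear map
from scalar $C^k$ functions to row vectors that is one-to-one on affine functions.
Let $\bg$ be a test function and $b$ a scalar test function such that
\begin{equation}\label{hyp}
Lb=0,\qquad\text{or else}\qquad
\langle Lb,L1\rangle\ne0\ \text{ and }\ \|Lb\|_2<\sigma_{l+1}(L\bg).
\end{equation}
We construct a system in which $\bg$ and a clock variable fill the RBS and $b$ is
neglected.

Suppose that the second alternative holds. Since $\langle Lb,L1\rangle\ne0$, there
is a number $t_*$ such that $h(t)=t-t_*$ satisfies $\langle Lh,Lb\rangle=0$. Note that
$Lh\neq0$. In the span of the first $l+1$ left singular vectors of $L\bg$, consider
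the vectors $\bv$ for which $\bv^TL\bg$ is orthogonal to both $Lh$ and $Lb$. They
form a subspace of dimension at least $l-1$. Let $\mathbf V$ have $l-1$ orthonormal
columns in this subspace, and for $K>0$ put
\begin{equation}\label{constr}
\by=\tfrac1{\sqrt2}\bigl(Kh,\ \mathbf V^T\bg,\ b\bigr)\in\R^{l+1}.
\end{equation}
Since $h^{(k)}=0$, we have $\by\in\W$. The three groups of rows of $L\by$ are
mutually orthogonal, so
\[
(L\by)(L\by)^T=\tfrac12\operatorname{diag}
\bigl(K^2\|Lh\|_2^2,\ \mathbf B,\ \|Lb\|_2^2\bigr),
\]
where all eigenvalues of $\mathbf B=\mathbf V^T(L\bg)(L\bg)^T\mathbf V$ are at least
$\sigma_{l+1}(L\bg)^2$. For large $K$ the last diagonal entry is strictly the
smallest eigenvalue. The RBS is then the hyperplane $x_{l+1}=0$.

If $Lb=0$, we use \eqref{constr} with $t_*=0$ and with zeros in place of
$\mathbf V^T\bg$. All snapshots lie in the same hyperplane, and so does the RBS.

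In both cases $\by$ solves the autonomous system with
$\ff(\bx)=\by'(t_*+\sqrt2\,x_1/K)$. Its Lipschitz constant is at most
$\sqrt2\sup_\R\|\by''\|_2/K$, and $\by''$ does not depend on $K$. We have proved the
next statement.

\begin{proposition}\label{attain}
Let $L$ be linear and one-to-one on affine functions, and let the test functions
$\bg$ and $b$ satisfy \eqref{hyp}. There is a smooth autonomous system in
$\R^{l+1}$, with Lipschitz constant as small as desired, that has a solution
$\by\in\W$ with
\[
\sigma_{l+1}(L\by)=\|Lb\|_2/\sqrt2,\qquad
\|\bP^\perp\by(t)\|_2\ge|b(t)|/\sqrt2\quad\text{for all }t .
\]
\end{proposition}

It remains to find how large a function with small snapshots can be, and how large
$\sigma_{l+1}$ can be. We return to the map $L$ of \eqref{L}.

\subsection{The size of a function with small snapshots}\label{secmod}

For $\sigma\ge0$ define
\begin{equation}\label{Om}
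\Omega(\sigma)=1+\sigma^{2/3}+\frac{\sigma}{\sqrt m}
+\min\Bigl\{\sigma^{2k/(2k+1)},\ \frac{\sigma}{\sqrt{1+\gamma}}\Bigr\}.
\end{equation}
This function is increasing, $\Omega(1)\le4$, and
$\Omega(\kappa\sigma)\le\kappa\Omega(\sigma)$ for $\kappa\ge1$.

\subsubsection{Upper bound}

Let $b\in\W$ be scalar with $\|Lb\|_2\le\sigma$. We show that
$\|b\|_\infty\le C\Omega(\sigma)$, and for this we may assume $\sigma\ge1$. Fix
$t\in[1,m]$ and an integer $w$ with $k\le w\le m$. Let $I$ be a block of $w$ nodes
whose convex hull $\bar I$ contains $t$.

Put $d=\lfloor w/k\rfloor\ge w/(2k)$. The block contains $d$ disjoint arithmetic
progressions, each with $k$ nodes and step $d$. For such a progression $J$, the
Lagrange basis polynomials are bounded on $\bar I$ by $(w/d)^{k-1}\le C$, and the
interpolation remainder is at most $w^k$. Hence
$|b(t)|\le C\sum_{i\in J}|b(i)|+w^k$. We average over the $d$ progressions and use
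$\sum_{i\in I}|b(i)|\le\sqrt w\,\sigma$. This gives
\begin{equation}\label{U1}
|b(t)|\le C\bigl(\sigma w^{-1/2}+w^k\bigr).
\end{equation}

Next, for $x\in\bar I$, interpolate $b'$ at the $k-1$ nodes of $I$ nearest to $x$.
Since $|(b')^{(k-1)}|\le1$,
\begin{equation}\label{der}
|b'(x)|\le C\Bigl(1+\sum_{i\in I,\ |i-x|\le k}|b'(i)|\Bigr).
\end{equation}
If $\gamma>0$, integration and the Cauchy--Schwarz inequality yield
\begin{equation}\label{var}
\int_{\bar I}|b'|\le C\bigl(w+\sigma w^{1/2}/\gamma\bigr).
\end{equation}
At some node of $I$ we have $|b(i)|\le\sigma w^{-1/2}$, and therefore
\begin{equation}\label{U2}
|b(t)|\le C\bigl(\sigma w^{-1/2}+\sigma w^{1/2}/\gamma+w\bigr).
\end{equation}
Replacing $w$ by $\max\{k,\lceil w\rceil\}$ extends \eqref{U1} and \eqref{U2} to all
real $w\in[1,m]$.

With $w=\min\{m,\sigma^{2/(2k+1)}\}$, estimate \eqref{U1} becomes
\[
\|b\|_\infty\le C\bigl(\sigma/\sqrt m+\sigma^{2k/(2k+1)}\bigr).
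\]
If $\gamma\ge1$, we also use \eqref{U2} with $w=\min\{m,\gamma,\sigma^{2/3}\}$. If
$\gamma<1$, we use \eqref{U1} with $w=1$ instead. In either case
\[
\|b\|_\infty\le C\bigl(\sigma/\sqrt m+\sigma^{2/3}+\sigma/\sqrt{1+\gamma}\bigr).
\]
The smaller of the last two bounds is at most $C\Omega(\sigma)$.

\subsubsection{Lower bound}

Each term of \eqref{Om} is attained, up to a constant, by a nonnegative test
function with $\|Lb\|_2\le\sigma$. For $\sigma<1$ the first function suffices, so in
(ii)--(iv) we assume $\sigma\ge1$. The constant $c$ is taken small enough.

\begin{itemize}
\item[(i)] The function $b=c\,\phi(t-\frac32)$ has $Lb=0$ and $\|b\|_\infty=c$.

\item[(ii)] Let $w=\lfloor\sigma^{2/3}\rfloor$, $a_i=\max\{w+1-i,0\}$ and $b=cS_a$. The
derivative snapshots vanish, so $\|Lb\|_2\le cw^{3/2}\le\sigma$. Also
$b(1)=cw\ge c\sigma^{2/3}/2$.

\item[(iii)] The constant $b=\sigma/\sqrt m$ has $\|Lb\|_2=\sigma$.

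\item[(iv)] Let $w=\max\{1+\gamma,\sigma^{2/(2k+1)}\}$ and
$b=c\,\sigma w^{-1/2}\phi((t-1)/w)$. Then $|b^{(k)}|\le Cc\,\sigma w^{-k-1/2}\le1$.
The support contains at most $2w$ nodes and $\gamma\le w$, so
$\|Lb\|_2\le Cc\,\sigma\le\sigma$. The value $b(1)$ is $c$ times the minimum in
\eqref{Om}.
\end{itemize}
In (ii)--(iv) we have $\langle Lb,L1\rangle=\sum_ib(i)>0$. The two bounds can be
summarized as follows.

\begin{proposition}\label{mod}
Let $L$ be given by \eqref{L} and let $\sigma\ge0$. Every scalar $b\in\W$ with
$\|Lb\|_2\le\sigma$ satisfies $\|b\|_\infty\le C\Omega(\sigma)$. There is a scalar
test function with $\|Lb\|_2\le\sigma$ and $\|b\|_\infty\ge c\,\Omega(\sigma)$, for
which either $Lb=0$ or $\langle Lb,L1\rangle\ne0$.
\end{proposition}

\subsection{The size of the first neglected singular value}\label{secsv}

Put $q=m/l$ and
\begin{equation}\label{s}
s=\begin{cases}
q^{k-1/2}(q+\gamma), & l\le m,\\[2pt]
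1+\min\bigl\{\gamma,\ (m/(l-m))^{3/2}\bigr\}, & m<l<2m,\\[2pt]
1, & l\ge2m .
\end{cases}
\end{equation}
In all cases $s\ge1$.

\subsubsection{Upper bound}\label{svup}

Let $\by\in\W$. For $l\le m$ we approximate by piecewise polynomials, which is a
classical way to bound singular values \cite{bs}. Let
$N=\lfloor l/(2k)\rfloor\ge l/(4k)$. Divide the nodes into at most $N$ blocks of at
most $w=\lceil m/N\rceil\le Cq$ nodes. In the columns of $L\by$ that belong to a
block, replace $\by$ by its Taylor polynomial of degree $k-1$ at the first node of
that block. The resulting matrix has rank at most $kN\le l/2$. A solution column
changes by at most $w^k$ and a derivative column by at most $\gamma w^{k-1}$. By
\eqref{ey},
\[
\tfrac l2\,\sigma_{l+1}(L\by)^2\le m\bigl(w^{2k}+\gamma^2w^{2k-2}\bigr),
\]
which gives $\sigma_{l+1}(L\by)\le Cs$.

Now let $l=m+r$ with $1\le r<m$. The case $l=m$ shows that
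$\sigma_{l+1}(L\by)\le C(1+\gamma)$. For the other part of the minimum, let
$\mathbf\Pi$ be the orthogonal projection on the orthogonal complement of
$\by(1),\by'(1),\dots,\by'(m)$, and put $\bv=\mathbf\Pi\by$. The matrix $L\by-L\bv$
has rank at most $m+1$, so
\[
\sigma_{l+1}(L\by)\le\sigma_r(L\bv).
\]
We have $\bv(1)=0$, and $\bv'(i)=0$ at all nodes. Applying \eqref{der} to $\bu^T\bv$
for all unit vectors $\bu$, we find $\|\bv'(t)\|_2\le C$ on $[1,m]$. Divide the nodes
into at most $N=\lceil r/2\rceil$ blocks of at most $\lceil m/N\rceil$ nodes, and
replace each column $\bv(i)$ by the value at the first node of its block. The first
block contributes only zeros, so the new matrix has rank at most $N-1$. Each of
these $m$ columns changes by at most $Cm/N$. Since $r-N+1\ge r/2$, \eqref{ey} gives
$\sigma_r(L\bv)^2\le C(m/r)^3$. Again $\sigma_{l+1}(L\by)\le Cs$.

For $l\ge2m$ we have $\sigma_{l+1}(L\by)=0$.

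\subsubsection{Lower bound}\label{svlow}

For $l<2m$ we construct a test function $\bg$ with $l+1$ components whose snapshot
rows are orthogonal. Then $\sigma_{l+1}(L\bg)$ is the length of the shortest row.

For $l<m$ let $w=\lfloor m/(l+1)\rfloor\ge q/4$ and
\begin{equation}\label{bumps}
g_j(t)=c\,w^k\,\eta\Bigl(\frac{t-1/2}{w}-j\Bigr),\qquad j=0,\dots,l .
\end{equation}
The supports are disjoint, so $\bg$ is a test function and the rows are orthogonal.
For each $j$ there are at least $w/3$ nodes at which the argument of $\eta$ lies in
$[\frac14,\frac34]$. At these nodes $g_j\ge cw^k/4$ and $g_j'=cw^{k-1}$. Every row
therefore has length at least $cw^{k-1/2}(w+\gamma)\ge cs$.

For $m\le l<2m$, the first $m$ components are
\[
c\,(t-i)\,\phi(t-i),\qquad i=1,\dots,m .
\]
They vanish at all nodes. The only entry of the $i$-th row that can be nonzero is the
$i$-th derivative entry, which equals $c\gamma$. If $l=m$, the remaining component
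is a large constant, and $\sigma_{l+1}(L\bg)=c\gamma=c(s-1)$.

If $l=m+r$ with $1\le r<m$, take $r+1$ disjoint blocks of
$w=\lfloor m/(r+1)\rfloor\ge m/(4r)$ nodes. For each block add the component $cS_a$,
where $a$ equals $\min\{\nu,w+1-\nu\}$ at the $\nu$-th node of the block and
vanishes outside the block. These rows have disjoint supports, zero derivative
entries, and length at least $cw^{3/2}$. At any $t$ at most three components have a
nonzero $k$-th derivative, so $\bg$ is a test function for small $c$. Hence
$\sigma_{l+1}(L\bg)\ge c(s-1)$. This inequality is trivial for $l\ge2m$, which
completes the proof of the following estimate.

\begin{proposition}\label{sv}
Let $m,l\ge2k$, and let $L$ and $s$ be given by \eqref{L} and \eqref{s}. Every
$\by\in\W$ satisfies $\sigma_{l+1}(L\by)\le Cs$. There is a test function $\bg$ with
$\sigma_{l+1}(L\bg)\ge c(s-1)$.
\end{proposition}

\subsection{The worst-case error}

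By \eqref{dual} and the upper bounds in Propositions \ref{mod} and \ref{sv}, the
projection error in grid units is at most $C\Omega(s)$.

Conversely, take $\bg$ from Proposition \ref{sv}, put
$\sigma=\frac12\sigma_{l+1}(L\bg)$, and take $b$ from Proposition \ref{mod}. Then
\eqref{hyp} holds, and Proposition \ref{attain} gives a system with projection error
at least $c\,\Omega(\sigma)$. If $s\ge2$, then $\sigma\ge cs$. If $s<2$, then
$\Omega(s)\le8$. In both cases $\Omega(\sigma)\ge c\,\Omega(s)$. Returning to the
original units and using \eqref{gron}, we obtain
\begin{equation}\label{EOm}
c\,\Delta^k\Omega(s)\le E(m,l,\tau)\le Ce^\Lambda\Delta^k\Omega(s).
\end{equation}

We now evaluate $\Omega(s)$. Let $l\le m$ and $\beta=1+\tau l$. Then
$\beta\asymp1+\gamma/q$ and $s\asymp q^{k+1/2}\beta$, so
\[
s^{2/3}\asymp q^k\beta^{2/3}q^{-(k-1)/3},\qquad
s/\sqrt m\asymp q^k\beta\,l^{-1/2}.
\]
The minimum in \eqref{Om} is comparable to
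\[
q^k\min\Bigl\{\beta^{2k/(2k+1)},\ \beta\sqrt{q/(1+\gamma)}\Bigr\}\asymp q^k\beta^{1/2}.
\]
Indeed, if $\gamma\le q$, then $\beta\asymp1$ and $q/(1+\gamma)\ge\frac12$. If
$\gamma>q$, then $q/(1+\gamma)\asymp1/\beta$. Finally,
$\beta^{1/2}+\beta l^{-1/2}\asymp\beta^{1/2}(1+\tau)^{1/2}$ and
$\Delta^kq^k\asymp l^{-k}$.

For $l>m$ we have $1\le s\le1+\gamma$ and $s\le2m^{3/2}$. Every term of $\Omega(s)$
is then at most $Cs^{2/3}$, so $\Omega(s)\asymp s^{2/3}$. Substitution in
\eqref{EOm} proves our main result.

\begin{theorem}\label{main}
Let $k\ge2$, $m\ge2k$, $l\ge2k$, $\tau\ge0$ and $\Lambda>0$. Define
\[
R=\begin{cases}
l^{-k}\Bigl[\sqrt{(1+\tau)(1+\tau l)}+(1+\tau l)^{2/3}\,(l/m)^{(k-1)/3}\Bigr],
& l\le m,\\[8pt]
m^{-k}\Bigl[1+\min\Bigl\{(\tau m)^{2/3},\ \dfrac{m}{l-m}\Bigr\}\Bigr], & l>m .
\end{cases}
\]
Under Assumption \ref{ass} and with equidistant snapshots, the worst-case error of
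the POD ROM satisfies
\[
c\,R\le E(m,l,\tau)\le C\,e^{\Lambda}R,
\]
where $c$ and $C$ depend only on $k$. The lower bound holds already for the
projection error of a smooth autonomous system of dimension $l+1$, which depends on
$m$, $l$ and $\tau$.
\end{theorem}

\subsection{Two related snapshot sets}

The same argument applies to DQs \cite{kv,koc}, and to the initial value together
with the derivatives \cite{gjn}. We take unit weight, so that $\gamma=m-1$. In grid
units the two snapshot maps are
\begin{align*}
L^Qb&=\bigl(b(1),\dots,b(m),\ \gamma[b(2)-b(1)],\dots,\gamma[b(m)-b(m-1)]\bigr),\\
L^Db&=\bigl(\sqrt{m+1}\,b(1),\ \gamma b'(1),\dots,\gamma b'(m)\bigr).
\end{align*}
Both are one-to-one on affine functions. Let $2k\le l\le m-2$.

In the Taylor argument of Section \ref{svup}, assign each difference to the block of
its left node. A difference column then changes by at most $C\gamma w^{k-1}$, and the
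column $\sqrt{m+1}\,\by(1)$ does not change. For both maps we get
$\sigma_{l+1}\le Cmq^{k-1/2}$.

Let $b\in\W$ be scalar. If $\|L^Qb\|_2\le\sigma$, then $|b(i)|\le\sigma/\sqrt m$ at
some node, and $\sum_i|b(i+1)-b(i)|\le\sigma/\sqrt{m-1}$. Interpolation at $k$
neighboring nodes gives $\|b\|_\infty\le C(1+\sigma/\sqrt m)$. If
$\|L^Db\|_2\le\sigma$, then \eqref{var} with $w=m$ gives
$\|b\|_\infty\le C(m+\sigma/\sqrt m)$. By \eqref{dual}, the two projection errors are
at most
\begin{equation}\label{QD}
C\sqrt m\,q^{k-1/2}\qquad\text{and}\qquad C\bigl(\sqrt m\,q^{k-1/2}+m\bigr).
\end{equation}

For the lower bounds we use the functions \eqref{bumps} with $L^D$. With $L^Q$ we use
\[
g_j(t)=c\,w^k\chi\Bigl(\frac{t-1}{w}-j\Bigr),\qquad j=0,\dots,l,\qquad
w=\Bigl\lfloor\frac{m-1}{l+1}\Bigr\rfloor\asymp q .
\]
The derivative parts, respectively the difference parts, of the rows have disjoint
supports and length at least $cmq^{k-1/2}$. For $L^Q$ this follows from the
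Cauchy--Schwarz inequality, because $w$ differences add up to $cw^k$. Adding columns
does not decrease singular values, so $\sigma_{l+1}\ge cmq^{k-1/2}$ in both cases.
Proposition \ref{attain} now applies with the constant $b=c\sqrt m\,q^{k-1/2}$. It
also applies with $b=cS_a$, $a_i=i-1$, for which $L^Db=0$ and $b(m)=c(m-1)$. Both
bounds in \eqref{QD} are therefore attained up to constants. Multiplying by
$\Delta^k$ gives the remaining rows of the table in Section 1.

\begin{proposition}\label{others}
Let $2k\le l\le m-2$. Under Assumption \ref{ass}, with equidistant snapshots and unit
weight, the worst-case ROM error lies between $cR$ and $Ce^\Lambda R$, where
$R=l^{-k+1/2}$ for the solution snapshots with DQs, and $R=l^{-k+1/2}+m^{-k+1}$ for
the initial value with derivative snapshots.
\end{proposition}

\subsection{Remarks on the error bounds}

In these remarks $\Lambda$ is fixed, and orders refer to the worst case.

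\medskip\noindent
(a) \emph{Method 1 is optimal.} For $\tau=0$ the theorem gives
$R\asymp\min\{l,m\}^{-k}$. The usual bump arguments of approximation theory
(cf.\ \cite{pinkus}) show that this cannot be improved. Let $\by$ have $2l$
components that are disjointly supported bumps of height $cl^{-k}$, and let
$\ff=\dot\by(t)$. For any subspace of dimension $l$, the squared distances of the $2l$
coordinate vectors from it add up to $l$. The error is thus at least
$cl^{-k}/\sqrt2$, however the subspace is chosen. Also, for any $m$ prescribed times,
a bump of height $cm^{-k}$ fits in the longest gap, and all its snapshots and
derivative snapshots vanish.

\medskip\noindent
(b) \emph{The orders in \eqref{old}.} Without truncation ($l\ge m$ for Method 1 and
$l\ge2m$ for Method 2), both methods have order exactly $k$ in $\Delta$. The
exponents 2 and 4 cannot be raised in bounds that use only $\Psi$ and $\Phi$,
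respectively, and the gap between them comes from the different smoothness
assumptions. At the common dimension $l=m$, Method 2 has order $k-\frac23$. This is
$\frac43$ against 2 when $k=2$, and $\frac{10}3$ against 4 when $k=4$.

\medskip\noindent
(c) \emph{More snapshots can increase the error.} Fix $l\ge4k$ and $\tau=1$. Then
\[
R\asymp l^{-k}\ \text{ at } m=\lceil l/2\rceil,\qquad
R\asymp l^{-k+2/3}\ \text{ at } m=l,\qquad
R\asymp l^{-k+1/2}\ \text{ for } m\ge l^{(2k-1)/(2k-2)} .
\]
It was suggested in \cite{koca} that at fixed $l$ there may be a spacing beyond which
refinement no longer helps. For Method 2, refinement can raise the worst-case error
by an unbounded factor.

\medskip\noindent
(d) \emph{The choice of weight.} For $l\le m$ the rate $l^{-k}$ is kept if and only
if $\tau l$ stays bounded. On an interval of length $T$, the derivative snapshots
should therefore be multiplied by a time of order at most $T/l$.

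\medskip\noindent
(e) \emph{The sharp form of \eqref{old}.} Write $\sigma=\sigma_{l+1}(\bZ_\tau)$. By
\eqref{gron}, \eqref{dual} and Proposition \ref{mod},
\begin{align*}
\max_t\|\be(t)\|_2&\le Ce^\Lambda\bigl(\Delta^k+\sigma^{2k/(2k+1)}\Delta^{k/(2k+1)}
+\sigma\sqrt\Delta\bigr)&&\text{for Method 1},\\
\max_t\|\be(t)\|_2&\le Ce^\Lambda\bigl(\Delta^k+\sigma^{2/3}\Delta^{k/3}
+\sigma\sqrt\Delta\bigr)&&\text{for Method 2}.
\end{align*}
For every $\sigma\le c(s-1)\Delta^k$, Propositions \ref{attain}--\ref{sv} give a system
with $\sigma_{l+1}\le\sigma$ whose error is at least $c$ times the expression in
parentheses. That system has $\sigma_{l+2}=0$, so using the whole tail of the
singular values cannot improve these bounds.

\section{Examples}

The systems constructed above depend on $m$ and $l$. The loss of half an order also
occurs in a familiar linear problem. Consider the Fourier discretization of the
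periodic transport equation $u_t+u_x=0$,
\[
\dot x_0=0,\qquad
\dot\bx_j=2\pi j\begin{pmatrix}0&-1\\1&0\end{pmatrix}\bx_j,\qquad j=1,\dots,N,
\]
with solution $x_0=a_0$, $\bx_j=a_j(\cos2\pi jt,\sin2\pi jt)^T$. In this section we
omit the repeated endpoint and sample at $t_i=(i-1)/m$, $i=1,\dots,m$, with $m>2N$.
By discrete orthogonality $\bZ_\tau\bZ_\tau^T$ is diagonal. Its entries are $ma_0^2$
and, twice for each $j$,
\[
\tfrac m2\,d_j^2,\qquad d_j=a_j\sqrt{1+4\pi^2\tau^2j^2}.
\]
For $\tau=1$ we have $6ja_j\le d_j\le7ja_j$. We take $l=2J$.

\subsection{Example A: one sequence of amplitudes for all large even $l$}

Let $a_0=0$, $a_j=j^{-k-1}$ for odd $j$, and $a_j=2^{-j}$ for even $j\ge2$. Let
$N\ge2J$. The $k$-th derivative of the solution is bounded independently of $N$.

Method 1 retains the $J$ planes with the largest $a_j$. Their sum and its orthogonal
complement are invariant, so the ROM error equals the projection error. It is at most
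\[
\Bigl(\sum_{j>J}a_j^2\Bigr)^{1/2}\le Cl^{-k-1/2}.
\]

Method 2 orders the planes by $d_j$. The $J$ odd indices below $2J$ have
$d_j>6(2J)^{-k}$. Let $j_*$ be the least positive even integer with
$7j_*2^{-j_*}\le6(2J)^{-k}$. For large $J$ we have $4\le j_*\le C\log J\le N$, and the
plane $j_*$ is neglected. By the minimality of $j_*$, the error at every time is at
least
\[
a_{j_*}=2^{-j_*}\ge c\,l^{-k}/\log l .
\]
For every large even $l$, the error of Method 2 is thus at least $c\sqrt l/\log l$
times that of Method 1.

\subsection{Example B: analytic periodic solutions}

Fix $\rho>1$, and let the constants in this example depend on $\rho$. Consider all
1-periodic functions whose Fourier coefficients satisfy
$\sum_{j\in\mathbb Z}\rho^{2|j|}\|\hat\by_j\|_2^2\le1$, and let $m>l=2J$.

The Fourier sum $\mathbf p$ over $|j|<J$ satisfies
$\|\by(t)-\mathbf p(t)\|_2\le C\rho^{-J}$ and takes its values in a space of
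dimension at most $2J-1$. For Method 1 it follows that
$\sigma_{l+1}\le C\sqrt m\,\rho^{-J}$. If $\bu$ is a unit vector orthogonal to the
RBS, the trigonometric polynomial $\bu^T\mathbf p$ therefore has root mean square at
most $C\rho^{-J}$ on the grid. By the discrete Parseval identity and the
Cauchy--Schwarz inequality, $|\bu^T\mathbf p(t)|\le C\sqrt J\rho^{-J}$ for all $t$. So
the projection error of Method 1 is at most $C\sqrt l\,\rho^{-l/2}$ on the whole class.

For Method 2 take the transport solution with $N=J$, $a_0=a$ and $a_j=a/j$. It
belongs to the class for $a=cJ\rho^{-J}$, because
$\sum_{j=1}^J\rho^{2j}/j^2\le C\rho^{2J}/J^2$. Since $d_j^2/2>a^2$ for all $j$, the
constant component is neglected, and the error is $a=c\,l\rho^{-l/2}$. The worst-case
projection errors again differ by a factor of at least $c\sqrt l$, although the
singular values now decay exponentially.

\section{Discussion}

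Derivative snapshots have two opposite effects. At a given value of $\sigma_{l+1}$
they give better control of the pointwise error, as Remark (e) shows. This agrees
with the results of \cite{koc,gjn}. They also increase $\sigma_{l+1}$. For $l\le m$ and
a fixed positive weight, Theorem \ref{main} shows that the second effect dominates in
the worst case as $l$ grows. Derivatives can also lose more than DQs, because a
staircase is invisible to the former and not to the latter. The optimal order is
recovered by reducing the weight to $O(1/l)$, or by retaining $l\ge(1+\varepsilon)m$
modes for a fixed $\varepsilon>0$.

These are worst-case statements for equidistant snapshots. They do not exclude that
Method 2 is more accurate on a particular problem, as in several experiments of
\cite{koca}. The bounds on the projection error do not involve $\Lambda$. The upper
bounds on the ROM error keep the factor $e^\Lambda$ of \eqref{old}, so they are not
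uniform for stiff systems. We have not tried to optimize the constants $c$ and $C$.

\end{document}
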